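\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Tight Second-Order Certificate\\ for Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian smoothing makes it possible to certify the robustness of a classifier from measurements taken at a single input. Levine, Kumar, Goldstein and Feizi found the best certificate available when these measurements are the value and the gradient norm of the smoothed classifier. Their proof, like the concurrent one of Mohapatra et al., solves an optimization problem over all base classifiers. In this work, we give a short, elementary proof of the whole theorem: the bound, its tightness, and the existence and uniqueness of the parameter which defines it. The proof consists of two applications of one classical observation, that a convex function lies below a secant line between the two intersection points and above it elsewhere. The certificate for estimated values and gradients, and the Gaussian dipole certificate, then follow in a few lines each.
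\end{abstract}

\section{Introduction}

A robustness certificate for a classifier at an input $x$ is a radius within which no perturbation of $x$ can alter the prediction. For large neural networks, a standard source of such certificates in the $L_2$ norm is \textit{randomized smoothing} \citep{lecuyer,li,cohen}, in which a base classifier $f:\R^d\to[0,1]$ is replaced by its Gaussian average
\begin{equation}\label{eq:smooth}
p_f(x):=\E[f(x+\sigma Z)],\qquad Z\sim\mathcal N(0,I_d).
\end{equation}
Writing $\Phi$ for the standard normal CDF, the \textit{first-order} bound of \citet{cohen} states that
\begin{equation}\label{eq:first}
p_f(x')\ge\Phi\left(\Phi^{-1}(p_f(x))-\frac{\rho}{\sigma}\right)\qquad\text{whenever }\|x'-x\|_2\le\rho.
\end{equation}
The worst case here is the indicator of a half-space. \citet{levine} and, concurrently, \citet{mohapatra} showed how much can be gained if $\|\nabla p_f(x)\|_2$ is also known. The worst case for this \textit{second-order} bound is the indicator of a \textit{slab}, the region between two parallel hyperplanes.

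Both works arrive at the slab by optimization. \citet{levine} integrate out $d-1$ coordinates, pass to quantile coordinates, and introduce Lagrange multipliers for a problem in function space. They count the sign changes of the Lagrangian with the Lambert $W$ function, and finish with monotonicity arguments in the position of the slab and in the radius. \citet{mohapatra} use the generalized Neyman--Pearson lemma \citep{chernoff} to obtain a more general, direction-dependent bound, whose multipliers solve three integral equations. They extract the $L_2$ certificate by showing that the certified region is convex and that its extent is monotone in the angle to the gradient. Later works use similar tools in other settings, including certification with several noise distributions \citep{ettedgui} and regression \citep{zhang}.

Is this machinery necessary for an answer as simple as a slab? \textit{We show that the second-order certificate follows by integrating a single pointwise inequality}, which compares $f$ directly with a slab in $\R^d$. No optimization problem is solved, and no result about smoothing or hypothesis testing is assumed.

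The certificates below and their worst-case classifiers are due to the works just cited; our contribution is the proof. Its ingredients are classical. Multiplying two functions with the same sign pattern is the argument of \citet{neyman}. Drawing a line through the likelihood ratio at two cutoffs is how optimal unbiased two-sided tests are obtained \citep[Section 4.2]{lehmann}. This is the closest earlier argument that we know, and the zero-gradient case of the certificate is essentially the optimality of the two-sided $z$-test. For general convex functions, the idea is a form of the cut criterion of \citet{karlin}. The bound on the gradient which we recover along the way appears in \citet{salman} and \citet{levine19}, and adding an unused coordinate is a familiar device for dimension-free inequalities.

\section{Preliminaries, Assumptions and Notation}

A base classifier is any measurable function $f:\R^d\to[0,1]$, where $d\ge1$. The noise level $\sigma>0$ is fixed. Since $f$ is bounded, the Gaussian convolution $p_f$ is smooth and may be differentiated under the integral sign. We write $\varphi=\Phi'$ for the standard normal density, with the conventions $\Phi^{-1}(0)=-\infty$, $\Phi^{-1}(1)=\infty$ and $\varphi(\pm\infty)=0$. The two measurements at the input $x$ are abbreviated as
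\[
p:=p_f(x),\qquad g:=\sigma\|\nabla p_f(x)\|_2 .
\]

\section{Second-Order Smoothing Certificate}

The result to be proved is the following.

\begin{theorem}[\citealp{levine}, Theorem 1]\label{thm:main}
Let $f$ be a base classifier with $0<p<1$. Exactly one $a'\in[0,1-p]$ satisfies
\begin{equation}\label{eq:param}
\varphi(\Phi^{-1}(a'))-\varphi(\Phi^{-1}(a'+p))=-g,
\end{equation}
and whenever $\|x'-x\|_2\le\rho$,
\begin{equation}\label{eq:main}
p_f(x')\ge\Phi\left(\Phi^{-1}(a'+p)-\frac\rho\sigma\right)-\Phi\left(\Phi^{-1}(a')-\frac\rho\sigma\right).
\end{equation}
Moreover, some base classifier on $\R^d$ with the same $p$ and $g$ attains equality at a point $x'$ with $\|x'-x\|_2=\rho$.
\end{theorem}

The cases $p\in\{0,1\}$ are immediate. There, $f$ is constant almost everywhere, $g=0$, and both sides of Equation~\ref{eq:main} equal $p$. (For $p=1$ we have $a'=0$, while for $p=0$ every $a'$ solves Equation~\ref{eq:param}.) We use the closed ball, rather than the open ball of the original statement, so that it contains the point of equality. By continuity, the bound cannot be improved on the open ball either.

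Complete proofs appear in Appendix~\ref{sec:proofs}; here we describe the idea. Take $x=0$, $\sigma=1$ and $x'=\rho u$ for a unit vector $u$. Moving the noise from $x$ to $x'$ reweights it by $L(T)=e^{\rho T-\rho^2/2}$, where $T=u\cdot Z$. Let $h$ be the indicator of the slab $\Phi^{-1}(a')\le u\cdot z\le\Phi^{-1}(a'+p)$. Its smoothed value at $x$ is $p$, its smoothed gradient there is $-gu$, and $p_h(x')$ is the right-hand side of Equation~\ref{eq:main}.

Now draw the secant line $\ell$ which meets $L$ at the two ends of the slab, and call its slope $\lambda\ge0$. Inside the slab, both $f-h$ and $L-\ell$ are nonpositive. Outside, both are nonnegative. Therefore
\[
p_f(x')-p_h(x')=\E[(f-h)(Z)\,L(T)]\ \ge\ \E[(f-h)(Z)\,\ell(T)]=\lambda\,\big(u\cdot\nabla p_f(0)+g\big)\ \ge\ 0 .
\]

Choosing the slab first and the line second is what shortens the argument. The coefficients of $\ell$ take the place of the Lagrange multipliers, but they are explicit, so we need neither establish their existence nor solve for the crossing points. The sign of $\lambda$ handles all attack directions at once, so no worst direction has to be identified. Monotonicity in the radius is also unnecessary, because a point inside a ball lies on a sphere of the same radius in one more dimension.

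\subsection{Estimated Values and Gradient Norms}

In practice, sampling provides only a lower bound on $p$ and an upper bound on $g$. \citet{mohapatra} state their $L_2$ certificate for such data, and our proof covers this form as well.

\begin{corollary}\label{cor:est}
Suppose that $\underline p\in(0,1)$, that $\underline p\le p$, and that $g\le\overline g\le\varphi(\Phi^{-1}(\underline p))$. Then Equation~\ref{eq:main} remains valid when $(p,g)$ is replaced by $(\underline p,\overline g)$ in Equations~\ref{eq:param} and~\ref{eq:main}.
\end{corollary}

At the largest permitted $\overline g$ we have $a'=0$, and the bound becomes the first-order one, which requires no gradient estimate.

\section{Dipole Smoothing}

\citet{levine} also derive, through a separate optimization, a certificate based on pairs of opposite noise samples. It can be deduced directly from Theorem~\ref{thm:main}, because a classifier which is symmetric about $x$ has zero smoothed gradient there.

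\begin{corollary}[\citealp{levine}, Theorem 3]\label{cor:dipole}
Let $C^S:=\E[f(x+\sigma Z)f(x-\sigma Z)]$ and $C^N:=p-C^S$. Whenever $\|x'-x\|_2\le\rho$,
\[
p_f(x')\ge\Phi\left(\Phi^{-1}(C^N)-\frac\rho\sigma\right)
+\Phi\left(\Phi^{-1}\Big(\frac{1+C^S}{2}\Big)-\frac\rho\sigma\right)
-\Phi\left(\Phi^{-1}\Big(\frac{1-C^S}{2}\Big)-\frac\rho\sigma\right).
\]
\end{corollary}

\section{Conclusion}

We have proved the tight second-order certificate by comparing the Gaussian likelihood ratio with a straight line. From this point of view, the first- and second-order certificates have the same proof: knowing the value of the smoothed classifier allows a horizontal line, and knowing its gradient allows the line to tilt. Higher derivatives would allow polynomials in place of lines, and it would be interesting to know whether this yields tight certificates which can be estimated efficiently.

\appendix
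\section{Proofs}\label{sec:proofs}

Replacing $f$ by $z\mapsto f(x+\sigma z)$, $x'$ by $(x'-x)/\sigma$, and $\rho$ by $\rho/\sigma$ preserves $p$ and $g$. We therefore take $x=0$ and $\sigma=1$ throughout.

\subsection{The Secant Inequality and First-Order Smoothing}

For a unit vector $u$ and $\rho\ge0$, put $T:=u\cdot Z\sim\mathcal N(0,1)$ and $L(t):=e^{\rho t-\rho^2/2}$. Every base classifier satisfies
\begin{equation}\label{eq:ident}
p_f(\rho u)=\E[f(Z)L(T)],\qquad u\cdot\nabla p_f(0)=\E[f(Z)\,T].
\end{equation}
The first identity holds because $L(u\cdot z)$ is the ratio of the densities of $\mathcal N(\rho u,I)$ and $\mathcal N(0,I)$. The second is its derivative at $\rho=0$.

Suppose $0<p<1$. For $a\in[0,1-p]$, set $\alpha:=\Phi^{-1}(a)$ and $\beta:=\Phi^{-1}(a+p)$, and let $h_a$ be the indicator of the slab $\{z:\alpha\le u\cdot z\le\beta\}$. Then
\begin{equation}\label{eq:slab}
p_{h_a}(y)=\Phi(\beta-u\cdot y)-\Phi(\alpha-u\cdot y),
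\qquad p_{h_a}(0)=p,
\qquad \nabla p_{h_a}(0)=m(a)\,u,
\end{equation}
where $m(a):=\varphi(\alpha)-\varphi(\beta)$.

\begin{lemma}\label{lem:secant}
Let $0\le a<1-p$, and let $\psi:\R\to\R$ be convex and nondecreasing, with $\E|\psi(T)|<\infty$. There is a $\lambda\ge0$, equal to $0$ if $a=0$, such that
\[
\E[(f-h_a)(Z)\,\psi(T)]\ \ge\ \lambda\,\big(u\cdot\nabla p_f(0)-m(a)\big).
\]
\end{lemma}

\begin{proof}
If $a>0$, let $\ell$ be the affine function which agrees with $\psi$ at $\alpha$ and $\beta$. If $a=0$, so that $\alpha=-\infty$, let $\ell$ be the constant $\psi(\beta)$. Let $\lambda\ge0$ be the slope of $\ell$. By convexity in the first case and monotonicity in the second, $\psi\le\ell$ between $\alpha$ and $\beta$, and $\psi\ge\ell$ elsewhere. Likewise, $f\le h_a$ on the slab and $f\ge h_a$ elsewhere. Hence
\[
(f-h_a)(Z)\,\psi(T)\ \ge\ (f-h_a)(Z)\,\ell(T).
\]
Take expectations. The constant term of $\ell$ drops out, since $\E f(Z)=\E h_a(Z)=p$, and Equations~\ref{eq:ident} and~\ref{eq:slab} evaluate the linear term.
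\end{proof}

For example, $a=0$ and $\psi=L$ give $p_f(\rho u)\ge\Phi(\Phi^{-1}(p)-\rho)$. The right-hand side decreases in $\rho$, so this proves Equation~\ref{eq:first} (which is trivial for $p\in\{0,1\}$).

\subsection{Second-Order Smoothing}

\begin{restated}[in the notation above]
For $0<p<1$, the equation $m(a')=-g$ has a unique solution in $[0,1-p]$. With the corresponding $\alpha$ and $\beta$, we have $p_f(x')\ge\Phi(\beta-\rho)-\Phi(\alpha-\rho)$ whenever $\|x'\|_2\le\rho$. A base classifier with the same $p$ and $g$ attains equality at a point of norm $\rho$.
\end{restated}

\begin{proof}
\textit{The parameter.} The function $m$ is continuous on $[0,1-p]$. It is strictly increasing, since $m'(a)=\beta-\alpha>0$ in the interior, and it vanishes at $(1-p)/2$, where $\alpha=-\beta$. Lemma~\ref{lem:secant} with $a=0$ and $\psi(t)=t$ gives $u\cdot\nabla p_f(0)-m(0)\ge0$ for every unit vector $u$, so $m(0)\le-g\le0$. Thus $m(a')=-g$ has exactly one solution, and $a'\le(1-p)/2<1-p$.

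\textit{The bound.} We may assume that $\|x'\|_2=\rho$. Otherwise, regard $f$ as a function on $\R^{d+1}$ which ignores its last coordinate, and append the coordinate $(\rho^2-\|x'\|_2^2)^{1/2}$ to $x'$; this changes none of $p$, $g$ and $p_f(x')$. Now write $x'=\rho u$ with $\|u\|_2=1$. Lemma~\ref{lem:secant} with $a=a'$ and $\psi=L$, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:key}
p_f(\rho u)-p_{h_{a'}}(\rho u)\ \ge\ \lambda\,\big(u\cdot\nabla p_f(0)+g\big)\ \ge\ 0.
\end{equation}
By Equation~\ref{eq:slab}, $p_{h_{a'}}(\rho u)=\Phi(\beta-\rho)-\Phi(\alpha-\rho)$, as required.

\textit{Tightness.} Take any unit vector $u$ in the original space $\R^d$. By Equation~\ref{eq:slab}, the smoothed classifier $p_{h_{a'}}$ has value $p$ and gradient norm $g$ at the origin, and equals the bound at $\rho u$.
\end{proof}

\subsection{Certification from Estimates}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
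Multiplying $f$ by $\underline p/p\le1$ increases neither $p_f(x')$ nor $g$, so we may assume that $p=\underline p$. By hypothesis, $m(0)=-\varphi(\Phi^{-1}(p))\le-\overline g\le0$, so $m(a')=-\overline g$ has a unique solution, and $a'\le(1-p)/2$. The proof of the bound now applies with $\overline g$ in place of $g$ in Equation~\ref{eq:key}, since $\overline g\ge g$.
\end{proof}

\subsection{Dipole Smoothing}

\begin{proof}[Proof of Corollary~\ref{cor:dipole}]
Following \citet{levine}, split $f$ into $f^S(z):=f(z)f(-z)$ and $f^N(z):=f(z)(1-f(-z))$. These are base classifiers with smoothed values $C^S$ and $C^N$ at the origin. Since $f^S$ is even, $\nabla p_{f^S}(0)=0$, so Equation~\ref{eq:main} holds for $f^S$ with $a'=(1-C^S)/2$. Adding Equation~\ref{eq:first} for $f^N$ gives the claim.
\end{proof}

\end{document}
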